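\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\score}{score}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A law of large numbers for monotone neutral\\ voting rules with dependent voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that voters choose among $k$ candidates one after another, and that
each vote may depend on the earlier ones. We ask when a favored candidate $a$
is elected with high probability by \emph{every} monotone, neutral rule under
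which no single vote has much effect on the conditional distribution of the
outcome. We show that the following is enough: for each voter, each rival $b$
and each set $T$ of the remaining candidates, the smallest conditional
probability of a vote in $T\cup\{a\}$ exceeds the largest conditional
probability of a vote in $T\cup\{b\}$ by a fixed amount. Conversely, if the set
of allowed conditional distributions treats the rivals alike and one of these
inequalities is strictly reversed, then such a rule can elect a rival with
probability tending to one.

In particular, suppose that every voter favors $a$ over each rival by a margin
$\delta$, whatever the earlier votes were. The law of large numbers holds for
all of these rules when $\delta>\delta_k$ and fails when $\delta<\delta_k$, where
$\delta_2,\delta_3,\delta_4,\dots=0,\frac17,\frac14,\frac5{17},\frac13,\dots$
is an explicit sequence tending to $\frac12$. The threshold is the same for
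monotone, neutral rules with a transitive symmetry group, and for those it is
sharp even among independent voters.
\end{abstract}

\section{Introduction}

Condorcet's jury theorem has been extended in two directions. One direction
keeps the voters independent and allows a general voting rule. With two
candidates, a small common bias decides the election under every monotone,
neutral rule that gives each voter little power~\cite{Tal,FK,Kalai}. Kalai and
Mossel~\cite{KM} proved a version for any fixed number of candidates, assuming
that the votes are identically distributed and that the rule has a transitive
symmetry group. Their sharp threshold estimate was later made optimal by
Lepsveridze and Lin~\cite{LL}.

The other direction allows arbitrary dependence and assumes only that the
marginal distributions are biased. H\"aggstr\"om, Kalai and Mossel~\cite{HKM}
(for two candidates) and Neeman~\cite{Neeman} (for more) showed that weighted
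plurality rules with small effects still obey a law of large numbers, and that
every other neutral rule can be made to elect a candidate whom each voter
supports less often than some fixed rival. This led~\cite[Section 4]{HKM} to
ask for which distributions \emph{all} reasonable rules aggregate. Influence and
threshold theorems are known for monotonic measures on the Boolean
cube~\cite{GG}, and influence theorems for rapidly mixing Markov random fields
of bounded degree~\cite{KLMM}.

We study this question for classes of distributions that are defined by
restricting the conditional distribution of each vote, with no assumption of
mixing or of positive association. We give a sufficient condition and show
that, apart from a boundary case, it is necessary whenever the restriction
treats the rivals of the favored candidate alike. With two candidates, any fixed
conditional bias is enough. With three or more there is a phase transition: for
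three candidates, a conditional margin larger than $1/7$ suffices and a smaller
one does not. It also follows that the theorem of~\cite{KM} extends to
independent voters with different distributions if transitivity is replaced by
small effects, but not if it is kept.

\section{Definitions and results}

We write $[k]=\{1,\dots,k\}$ for the set of candidates, where $k\ge2$, and
$[n]$ for the set of voters. Our conditions on voting rules are those
of~\cite{KM}.

\begin{definition}
Let $f:[k]^n\to[k]$.
\begin{itemize}
\item $f$ is \emph{neutral} if $f(\sigma(x))=\sigma(f(x))$ for every
permutation $\sigma$ of $[k]$, acting on $x$ coordinatewise.
\item $f$ is \emph{monotone} if $f(y)=f(x)$ whenever $y$ is obtained from $x$
by changing some votes to $f(x)$.
\item $f$ is \emph{transitive} if it is invariant under a transitive group of
permutations of the voters.
\end{itemize}
\end{definition}

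\begin{example}
Take a strictly increasing function $\phi$ on the subsets of $[n]$, and elect
the candidate $c$ for whom $\phi(\{i:x_i=c\})$ is largest. Let the first voter
who supports one of the tied candidates break any tie. This rule is monotone
and neutral. Weighted plurality with positive weights is the case in which
$\phi$ is additive.
\end{example}

\subsection{Conditional bias}

Let $X$ have distribution $P$ on $[k]^n$, and write
$X_{<i}=(X_1,\dots,X_{i-1})$ and $X_{\le i}=(X_1,\dots,X_i)$. The possible
behaviors of voter $i$ form the set
\[
K_i(P)=\bigl\{P(X_i\in\cdot\mid X_{<i}=h)\ :\ P(X_{<i}=h)>0\bigr\}
\]
of distributions on $[k]$. Restricting these sets and nothing else is the model
of dependence introduced for bits by Santha and Vazirani~\cite{SV}.

\begin{definition}
Let $K$ be a set of distributions on $[k]$, let $a\ne b$ be candidates and let
$\gamma>0$. We say that \emph{$a$ dominates $b$ on $K$ with gap $\gamma$} if
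\begin{equation}\label{eq:dom}
p'(T\cup\{a\})\ \ge\ p(T\cup\{b\})+\gamma
\qquad\text{for all }T\subseteq[k]\setminus\{a,b\}
\end{equation}
and all $p,p'\in K$.
\end{definition}

\begin{example}
If $K=\{p\}$, as is the case for an independent voter, then~\eqref{eq:dom}
reads $p(a)\ge p(b)+\gamma$. More generally,~\eqref{eq:dom} holds if
$p(a)\ge p(b)+\delta$ on $K$ and the total variation diameter of $K$ is at most
$\delta-\gamma$. For $k=3$, it says that
$\inf_K p(a)\ge\sup_K p(b)+\gamma$.
\end{example}

\subsection{The effect of a voter}

We measure the power of a voter by how much her vote moves the forecast of the
election.

\begin{definition}
The \emph{sequential effect} of voter $i$ is
\[
e_i(f,P)=\sum_{c\in[k]}
\E\,\bigl|P(f(X)=c\mid X_{\le i})-P(f(X)=c\mid X_{<i})\bigr|.
\]
Voter $i$ is \emph{pivotal} at $x$ if $f(x)$ can be changed by changing $x_i$
alone.
\end{definition}

The probability of being pivotal is the ``voting power'' of~\cite{HKM}. The
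sequential effect is a conditional version of the effect
in~\cite{HKM,Neeman}. For dependent voters the two kinds of effect differ, and
we make no claim about the unconditional one.

\begin{example}\label{ex:indep}
Suppose that $f$ is monotone and that $P$ is a product distribution of full
support. Then $g(d)=P(f(X)=c\mid X_{<i}=h,X_i=d)$ is largest at $d=c$, and so
$\E|g(X_i)-\E g(X_i)|\le2(g(c)-\E g(X_i))$. Averaging over $h$ gives
\[
e_i(f,P)\le 2\sum_{c}\bigl(P(f(X)=c\mid X_i=c)-P(f(X)=c\mid X_i\ne c)\bigr),
\]
which is twice the effect defined in~\cite{Neeman}.
\end{example}

\subsection{The main results}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)]
For every $k$ and $\gamma>0$ there are $C,\kappa>0$ with the following
property. Let $f:[k]^n\to[k]$ be monotone and neutral, and let $P$ be any
distribution on $[k]^n$. If, for every $i$, $a$ dominates $b$ on $K_i(P)$ with
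gap $\gamma$ and $e_i(f,P)\le\tau$, then
\[
P(f(X)=b)\le C\tau^\kappa.
\]

\item[(b)]
Let $K$ be a set of distributions on $[k]$, each having $a$ as its unique most
likely value, which is invariant under the permutations of $[k]$ that fix $a$.
Suppose that
\[
p'(T\cup\{a\})<p(T\cup\{b\})
\]
for some $p,p'\in K$, $b\ne a$ and $T\subseteq[k]\setminus\{a,b\}$. Then, along
an infinite sequence of $n$, there are monotone, neutral, transitive rules
$f_n$ and distributions $P_n$, with $K_i(P_n)\subseteq K$ for all $i$, such that
\[
P_n(f_n(X)=b)\to1\qquad\text{and}\qquad\max_i e_i(f_n,P_n)\to0.
\]
There are also product distributions, with all marginals in $K$, under which
the probability that $f_n(X)=b$ has a positive limit.
\end{enumerate}
\end{theorem}

If $a$ dominates every rival, part (a) says that $a$ wins with probability at
least $1-kC\tau^\kappa$. By Example~\ref{ex:indep}, this covers independent
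voters with different distributions and any fixed positive margin, with the
effects of~\cite{Neeman}. For compact $K$ with the symmetry and the unique mode
required in part (b), the only undecided case is the one in which the best
possible gap in~\eqref{eq:dom} is exactly zero.

The most natural restriction is a lower bound on the margin:
\[
K^\delta=\{p\ :\ p(a)\ge p(c)+\delta\text{ for all }c\ne a\},
\qquad 0<\delta\le1.
\]
Define $\delta_k$ by
\begin{equation}\label{eq:delta}
\frac1{1-\delta_k}=
\frac{\lfloor k/2\rfloor}{\lfloor k/2\rfloor+1}+
\frac{\lceil k/2\rceil}{\lceil k/2\rceil+1}.
\end{equation}
Thus $\delta_2=0$, $\delta_3=\frac17$, $\delta_4=\frac14$,
$\delta_5=\frac5{17}$, and $\delta_k\to\frac12$.

\begin{theorem}\label{thm:margin}
\begin{enumerate}
\item[(a)]
If $\delta>\delta_k$ then $a$ dominates every $b\ne a$ on $K^\delta$ with gap
$\delta-\delta_k$. Moreover, if $f$ is monotone, neutral and transitive and
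$K_i(P)\subseteq K^\delta$ for all $i$, then, with no assumption on the effects,
\[
P(f(X)\ne a)\le k\,n^{-\kappa_k(\delta-\delta_k)},
\]
where $\kappa_k>0$ depends only on $k$.

\item[(b)]
If $0<\delta<\delta_k$ then $K^\delta$ satisfies the hypotheses of
Theorem~\ref{thm:main}~(b). Hence a monotone, neutral, transitive rule can
elect a rival with probability tending to one, and with probability bounded
away from zero even if the voters are independent.
\end{enumerate}
\end{theorem}

Finally, if each vote is biased conditionally on \emph{all} of the other votes,
then the order of the voters plays no role, and the same criterion decides
whether small voting power implies aggregation. This is the form of the second
problem in~\cite[Section 4]{HKM}. Write $\mathcal G(K)$ for the class of
distributions $P$ such that, for each $i$, the distribution of $X_i$ given
$(X_j)_{j\ne i}$ almost surely belongs to $K$.

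\begin{theorem}\label{thm:pivotal}
\begin{enumerate}
\item[(a)]
For every $k$ and $\gamma,\epsilon>0$ there is a $\tau>0$ with the following
property. If $a$ dominates $b$ on $K$ with gap $\gamma$, $P\in\mathcal G(K)$,
$f$ is monotone and neutral, and each voter is pivotal with probability at most
$\tau$, then $P(f(X)=b)\le\epsilon$.

\item[(b)]
If $K$ is convex and satisfies the hypotheses of Theorem~\ref{thm:main}~(b),
then there are distributions in $\mathcal G(K)$ under which the probability that
$f_n(X)=b$ has a positive limit, while the largest probability of being pivotal
tends to zero.
\end{enumerate}
\end{theorem}

\subsection{Why domination is enough}

Fix $a\ne b$, and let $\sigma$ be the transposition that exchanges them. Order
$[k]$ partially by putting $a$ at the bottom, $b$ at the top, and the other
candidates, mutually incomparable, in between:
\[
c\preceq d\quad\text{if and only if}\quad c=a\text{ or }d=b\text{ or }c=d.
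\]
We use the product order on $[k]^n$, which is reversed by $\sigma$. The up-sets
of $[k]$ other than $\emptyset$ and $[k]$ are the sets $T\cup\{b\}$ with
$T\subseteq[k]\setminus\{a,b\}$; we call these \emph{proper}. For
distributions, we write $p\preceq p'$ if $p(U)\le p'(U)$ for every up-set $U$.
By Strassen's theorem~\cite{Strassen}, this holds exactly when there is a
coupling $(X,Y)$ of $p$ and $p'$ with $X\preceq Y$.

\begin{proposition}\label{prop:order}
If $f$ is monotone, $x\preceq y$ and $f(x)=b$, then $f(y)\ne a$.
\end{proposition}

\begin{proof}
Let $z_i=b$ if $y_i=b$, and $z_i=x_i$ otherwise. Then $z$ comes from $x$ by
changing votes to $b$, so $f(z)=b$. If $y_i\ne b$ then $x_i\in\{a,y_i\}$, so $z$
also comes from $y$ by changing votes to $a$. Thus $f(y)=a$ would give $f(z)=a$.
\end{proof}

The plan is to run the election twice, the second time with $a$ and $b$
exchanged, and to couple the runs so that they are ordered. Then $b$ cannot win
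the first run while $a$ wins the second. On the other hand, the gap $\gamma$
lets us put some noise into each step of the coupling, and we will see that two
likely events with small effects must then sometimes occur together.

Given $0<\rho<1<r<2$, call a pair $(X,Y)$ of random variables with finitely many
values \emph{$(\rho,r)$-noisy} if, for all real functions $u=u(X)$ and $v=v(Y)$,
\begin{align}
|\Cov(u,v)|&\le\rho\sqrt{\Var(u)\Var(v)},\label{eq:corr}\\
\E|uv|&\le\min\bigl\{\|u\|_r\|v\|_2,\ \|u\|_2\|v\|_r\bigr\}.\label{eq:hyp}
\end{align}
We need the standard hypercontractive inequality on a finite
space~\cite{DSC,Wolff}: for all $\rho,\beta\in(0,1)$ there is an $r\in(1,2)$
such that
\begin{equation}\label{eq:wolff}
(\E u)^2+\rho^2\Var(u)\le\|u\|_r^2
\end{equation}
for every function $u$ on a finite probability space whose points all have
mass at least $\beta$.

\begin{proposition}\label{prop:step}
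There are $\rho$ and $r$, depending only on $k$ and $\gamma>0$, with the
following property. If $p(U)+\gamma\le p'(U)$ for every proper up-set $U$, then
$p$ and $p'$ have a $(\rho,r)$-noisy coupling $(X,Y)$ with $X\preceq Y$.
\end{proposition}

\begin{proof}
Let $\eta=\gamma/2$ and $\alpha=\eta\gamma$, and write $\one_c$ for the point
mass at $c$. Set $p_1=(1-\eta)p+\eta\one_b$ and $p_2=(1-\eta)p'+\eta\one_a$.
Every proper up-set has $p(U)\le1-\gamma$ and $p'(U)\ge\gamma$, and hence
\[
p(U)+\alpha\le p_1(U)\le p(U)+\eta\le p'(U)-\eta\le p_2(U)\le p'(U)-\alpha.
\]
Draw $(W,W')$ from an ordered coupling of $p_1$ and $p_2$ with probability
$1-\alpha$, and uniformly from $\{(c,d):c\preceq d\}$ otherwise. By the display,
the distributions $\tilde p$ of $W$ and $\tilde p'$ of $W'$ satisfy
$p\preceq\tilde p$ and $\tilde p'\preceq p'$. Each pair $c\preceq d$ has
probability at least $\beta=\alpha/k^2$; in particular, so does each value of
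$W$ and each value of $W'$.

If $u(W)$ and $v(W')$ have mean zero and variance one then, since $c\preceq b$
for all $c$,
\[
2-2\E\,u(W)v(W')=\E\bigl(u(W)-v(W')\bigr)^2
\ge\beta\max_c\,(u(c)-v(b))^2\ge\beta.
\]
The same holds with $-v$ in place of $v$, so $(W,W')$ satisfies~\eqref{eq:corr}
with $\rho=1-\beta/2$. Consequently, for any $u=u(W)$,
\[
\|\E(u\mid W')\|_2^2\le(\E u)^2+\rho^2\Var(u)\le\|u\|_r^2
\]
by~\eqref{eq:wolff}, and likewise with $W$ and $W'$ exchanged. The
Cauchy--Schwarz inequality now gives~\eqref{eq:hyp}.

Finally, use ordered couplings to generate $X\sim p$ from $W$ and, with
independent randomness, $Y\sim p'$ from $W'$. Then
$X\preceq W\preceq W'\preceq Y$, and
$\E\,u(X)v(Y)=\E[\E(u(X)\mid W)\,\E(v(Y)\mid W')]$. Conditional expectation
does not increase variances or norms, so $(X,Y)$ is $(\rho,r)$-noisy.
\end{proof}

For independent pairs $(X_i,Y_i)$, results like the next one were proved by
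Dinur, Mossel and Regev~\cite{DMR} and by Mossel~\cite{Mossel} using the
invariance principle; see~\cite{EMR} for a polynomial error term on the cube.
Here the pairs are dependent. We borrow the Taylor expansion along a martingale
from De, Mossel and Neeman~\cite{DMN}, but we cannot smooth the functions first
as they do, so our martingales may have large jumps. Instead, we use convexity
to discard a large jump made by only one of two martingales, and
hypercontractivity to show that the two rarely make large jumps together. The
fact that hypercontractivity survives adaptive composition appears in the work
of Beigi and Gohari~\cite{BG}.

\begin{proposition}\label{prop:hit}
Let $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ take finitely many values.
Suppose that, for each $i$ and conditionally on $(X_{<i},Y_{<i})$, the pair
$(X_i,Y_i)$ is $(\rho,r)$-noisy, the distribution of $X_i$ depends only on
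$X_{<i}$, and the distribution of $Y_i$ depends only on $Y_{<i}$. For an event
$A$ determined by $X$ and an event $B$ determined by $Y$, let
\[
M_i=\Pr(A\mid X_{\le i}),\qquad N_i=\Pr(B\mid Y_{\le i}),
\]
and let $s_i=\|M_i-M_{i-1}\|_2$ and $t_i=\|N_i-N_{i-1}\|_2$. If
$\min\{s_i,t_i\}\le\tau$ for all $i$, then
\[
\Pr(A\cap B)\ge\bigl(\Pr(A)\Pr(B)\bigr)^m-C\tau^\kappa,
\]
where $m,C,\kappa>0$ depend only on $\rho$ and $r$.
\end{proposition}

\begin{proof}
We may assume that $0<\tau\le1$. Fix an integer $m\ge3$ with $\rho\le1-1/m$, and
let $\epsilon=2/r-1\in(0,1)$. Below, $C$ denotes constants that depend only on
$m$, and $\E_i$ denotes expectation given $(X_{<i},Y_{<i})$. By assumption,
$\E_i$ acts on functions of $X_{\le i}$ as $\E(\cdot\mid X_{<i})$, and similarly
for $Y$.

The first step is to check that~\eqref{eq:hyp} holds for the whole vectors $X$
and $Y$. Given $u=u(X)$ and $v=v(Y)$, set
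$u_i=\E(|u|^r\mid X_{\le i})^{1/r}$ and $v_i=\E(v^2\mid Y_{\le i})^{1/2}$. Then
\[
\E_i\,u_iv_i\le(\E_i u_i^r)^{1/r}(\E_i v_i^2)^{1/2}=u_{i-1}v_{i-1},
\]
and so $\E|uv|=\E\,u_nv_n\le u_0v_0=\|u\|_r\|v\|_2$. The other bound follows by
symmetry.

Next, we estimate one increment of $(M_iN_i)^m$. Write $x=M_{i-1}$,
$y=N_{i-1}$, $U=M_i-x$ and $V=N_i-y$, so that $\E_iU=\E_iV=0$ and
$|U|,|V|\le1$. Define $R$ and $S$ by
\[
M_i^m=x^m+mx^{m-1}U+R,\qquad N_i^m=y^m+my^{m-1}V+S.
\]
By convexity and Taylor's theorem, $0\le R\le CU^2$ and
$R\ge\binom m2x^{m-2}U^2-C|U|^3$, with the corresponding bounds for $S$.
Multiplying out and dropping $RS\ge0$,
\begin{multline}\label{eq:expand}
\E_i(M_iN_i)^m-(xy)^m\ \ge\ y^m\E_iR+x^m\E_iS+m^2(xy)^{m-1}\E_iUV\\
-C\,\E_i\bigl(U^2|V|+|U|V^2\bigr).
\end{multline}
Let $0<\theta\le1$, and set $U'=U\one_{\{|U|\le\theta\}}$,
$V'=V\one_{\{|V|\le\theta\}}$ and $Z=(\E_iU'^2\,\E_iV'^2)^{1/2}$. Because
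$R\ge0$, we have $R\ge(\binom m2x^{m-2}-C\theta)U'^2$, and similarly for $S$.
The arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:gain}
y^m\E_iR+x^m\E_iS\ge m(m-1)(xy)^{m-1}Z-C\theta\,\E_i(U^2+V^2).
\end{equation}
For the mixed term, write $\Cov_i$ for the conditional covariance and split
\[
\E_iUV=\Cov_i(U',V')+\E_i(U-U')V+\Cov_i(U',V-V').
\]
The first summand is at least $-\rho Z$ by~\eqref{eq:corr}. Since
$|U-U'|\le\theta^{-\epsilon}|U|^{1+\epsilon}$ and
$|V-V'|\le\theta^{-\epsilon}|V|^{1+\epsilon}$, we obtain
\begin{equation}\label{eq:loss}
\E_iUV\ge-\rho Z-\theta^{-\epsilon}H_i,
\end{equation}
where
\[
H_i=\E_i\bigl(|U|^{1+\epsilon}|V|\bigr)+\E_i\bigl(|U||V|^{1+\epsilon}\bigr)
+\E_i|U|\cdot\E_i|V|^{1+\epsilon}.
\]
Substitute~\eqref{eq:gain} and~\eqref{eq:loss} into~\eqref{eq:expand}. The total
coefficient of $Z$ is nonnegative, as $m^2\rho\le m(m-1)$, and the last
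expectation in~\eqref{eq:expand} is at most $H_i$. Hence
\[
\E_i(M_iN_i)^m-(xy)^m\ge-C\theta\,\E_i(U^2+V^2)-C\theta^{-\epsilon}H_i.
\]
Each of the three terms of $\E H_i$ is the expectation of a function of $X$
times a function of $Y$. Since $(1+\epsilon)r=2$, the first step and Jensen's
inequality give $\E H_i\le s_i^{1+\epsilon}t_i+2s_it_i^{1+\epsilon}$. We sum
over $i$, using $\sum s_i^2\le1$, $\sum t_i^2\le1$ and
$(M_nN_n)^m=\one_{A\cap B}$:
\[
\Pr(A\cap B)\ge\bigl(\Pr(A)\Pr(B)\bigr)^m-C\theta
-C\theta^{-\epsilon}\sum_i\bigl(s_i^{1+\epsilon}t_i+s_it_i^{1+\epsilon}\bigr).
\]

The indices with $s_i\le\sqrt\tau$ contribute at most
$\tau^{\epsilon/2}\sum s_it_i\le\tau^{\epsilon/2}$ to
$\sum s_i^{1+\epsilon}t_i$. The other indices have $t_i\le\tau$ and
$s_i^{1+\epsilon}\le s_i^2/\sqrt\tau$, so they contribute at most $\sqrt\tau$.
The same bounds hold with $s$ and $t$ exchanged. Taking $\theta=\tau^{1/4}$
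proves the proposition with $\kappa=\epsilon/4$.
\end{proof}

It will be useful to allow the two runs of the election to have different
distributions.

\begin{proposition}\label{prop:two}
Let $f$ be monotone and neutral, and let $P,P'$ be distributions on $[k]^n$.
Suppose that, for every $i$,~\eqref{eq:dom} holds for all $p\in K_i(P)$ and
$p'\in K_i(P')$, and $\min\{e_i(f,P),e_i(f,P')\}\le\tau$. Then
\[
P(f=b)\,P'(f=b)\le C\tau^\kappa,
\]
where $C,\kappa>0$ depend only on $k$ and $\gamma$.
\end{proposition}

\begin{proof}
We construct $X\sim P$ and $Y=\sigma(X')$, with $X'\sim P'$, one coordinate at a
time. Given the past, let $p$ be the distribution of $X_i$ given $X_{<i}$ under
$P$, and let $p'$ be that of $X'_i$ given $X'_{<i}$ under $P'$. The image
$\sigma p'$ of $p'$ under $\sigma$ gives mass $p'(T\cup\{a\})$ to $T\cup\{b\}$.
So by~\eqref{eq:dom} and Proposition~\ref{prop:step}, we can draw $(X_i,Y_i)$
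from a $(\rho,r)$-noisy coupling of $p$ and $\sigma p'$ with $X_i\preceq Y_i$.

The resulting process satisfies the assumptions of Proposition~\ref{prop:hit}.
Let $A=\{f(X)=b\}$ and $B=\{f(Y)=a\}$. By neutrality $B=\{f(X')=b\}$, and by
Proposition~\ref{prop:order} we have $\Pr(A\cap B)=0$. The martingale increments
are bounded by one, so $s_i^2\le e_i(f,P)$ and $t_i^2\le e_i(f,P')$. Now apply
Proposition~\ref{prop:hit} with $\sqrt\tau$ in place of $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (a)]
Take $P'=P$ in Proposition~\ref{prop:two}.
\end{proof}

\subsection{A rule that fails without domination}

Assume the hypotheses of Theorem~\ref{thm:main}~(b). We will build a rule under
which the voters, while staying inside $K$, can appoint any one of their number
to decide between $a$ and $b$. They then appoint someone who has already voted
for $b$.

Since $p(T\cup\{b\})>0$, we may permute the values of $p$ within $T\cup\{b\}$
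and assume that $p(b)>0$. Let $s=|T|+1$, and fix $\theta$ such that
\[
p'(T\cup\{a\})<\theta<p(T\cup\{b\})
\qquad\text{and}\qquad\theta\ne p(S)\text{ for all }S\subseteq[k].
\]
Let $q>k$ be a large prime, and identify the $n=q^2$ voters with the points of
the affine plane $\F_q^2$. For $W\subseteq\F_q^2$, call $j$ a \emph{center} of
$W$ if $j\in W$ and $|W\cap\ell|\ge\theta q$ for every line $\ell$ that does not
contain $j$. The number $\phi(W)$ of centers is a nondecreasing, translation
invariant function of $W$. Write $x^{-1}(S)=\{i:x_i\in S\}$ and define
\[
\score_c(x)=\sum_{S\ni c,\ |S|=s}\phi(x^{-1}(S))+\frac{|x^{-1}(\{c\})|}{n+1},
\]
where $S$ ranges over subsets of $[k]$.

\begin{proposition}\label{prop:rule}
There is a monotone, neutral, transitive rule $f_n$ that always elects a
candidate of maximal score.
\end{proposition}

\begin{proof}
For $c\ne d$, the difference $\score_c(x)-\score_d(x)$ equals
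\[
\sum_{R}\Bigl(\phi\bigl(x^{-1}(R\cup\{c\})\bigr)-\phi\bigl(x^{-1}(R\cup\{d\})\bigr)\Bigr)
+\frac{|x^{-1}(\{c\})|-|x^{-1}(\{d\})|}{n+1},
\]
where $R$ ranges over the subsets of $[k]\setminus\{c,d\}$ of size $s-1$. This
increases strictly when a vote is changed to $c$, so the rule is monotone
however ties are broken. The same formula shows that a candidate with no votes
never has maximal score.

The product of the translation group and the symmetric group of $[k]$ acts on
$[k]^n$, and the scores are equivariant. Suppose that $(g,\pi)$ fixes $x$. Then
$\pi$ permutes the candidates who receive votes in $x$, and $\pi^q$ fixes each of
them because $g^q$ is the identity. As $q>k$ is prime, $\pi$ itself fixes each
of them, and in particular every candidate of maximal score. We may therefore
choose such a candidate at one point of each orbit and extend the choice
equivariantly. The result is neutral and translation invariant.
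\end{proof}

For each voter $j$, choose $2(k-1)!$ distinct lines through $j$, which we call
\emph{special}, and assign each permutation $\pi$ of $[k]$ that fixes $a$ to two
of them. Let $Q_j$ be the product distribution in which a voter $i\ne j$ on a
line assigned to $\pi$ votes according to $\pi p'$, while everybody else,
including $j$, votes according to $p$. All of these marginals belong to $K$.

Fix $\eta>0$ smaller than $\theta-p'(T\cup\{a\})$ and than every
$|\theta-p(S)|$. Call $x$ \emph{$j$-typical} if
\begin{itemize}
\item on each line assigned to $\pi$, the empirical distribution of the votes is
within total variation distance $\eta$ of $\pi p'$;
\item on each line not containing $j$, it is within distance $\eta$ of $p$; and
\item $a$ has strictly more votes than any other candidate.
\end{itemize}

\begin{proposition}\label{prop:typical}
There is a map $\psi:[k]\to[k]$, with $\psi(b)=b$ and $\psi(c)\in\{a,c\}$ for
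all $c$, such that $f_n(x)=\psi(x_j)$ whenever $x$ is $j$-typical.
\end{proposition}

\begin{proof}
Let $S\subseteq[k]$ have size $s$. Some $\pi$ fixing $a$ satisfies
$(\pi p')(S)\le p'(T\cup\{a\})$: take $\pi(T\cup\{a\})=S$ if $a\in S$, and take
$\pi(T\cup\{b\})=S$ otherwise, recalling that $p'(b)<p'(a)$. The set $x^{-1}(S)$
has fewer than $\theta q$ points on each of the two lines assigned to $\pi$. A
voter other than $j$ lies on at most one of these lines, and so is not a center
of $x^{-1}(S)$. The voter $j$ is a center exactly when $S$ belongs to
\[
\mathcal S=\{S\ :\ |S|=s,\ x_j\in S,\ p(S)>\theta\}.
\]
Thus the integer part of $\score_c(x)$ is the number of sets in $\mathcal S$
that contain $c$.

If every set in $\mathcal S$ contains $a$ (in particular, if $\mathcal S$ is
empty), then $a$ wins, because it also has the most votes. Otherwise, take
$S\in\mathcal S$ with $a\notin S$. Each candidate outside $S$ is missing from
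$S$, and each $c\in S\setminus\{x_j\}$ is missing from
$(S\setminus\{c\})\cup\{a\}$, which belongs to $\mathcal S$ because
$p(a)>p(c)$. So $x_j$ is the only candidate in all of the sets, and $x_j$ wins.
Which case occurs depends only on $x_j$. When $x_j=b$ it is the second one,
since $T\cup\{b\}\in\mathcal S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (b)]
Call $x$ \emph{robustly $j$-typical} if every vector that differs from it in at
most $\lceil\sqrt q\rceil$ places is $j$-typical. A line that avoids $j$ meets
the special lines in at most $2(k-1)!$ points, and the special lines contain
only $O(q)$ of the $q^2$ voters. By Hoeffding's inequality and a union bound over
the $q^2+q$ lines,
\begin{equation}\label{eq:typical}
Q_j(X\text{ is robustly $j$-typical})\to1\qquad\text{as }q\to\infty,
\end{equation}
uniformly in $j$. Proposition~\ref{prop:typical} then gives
$Q_j(f_n(X)=b)\to p(b)>0$, which is the assertion about product distributions.

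To define $P_n$, let the first $\lceil\sqrt q\rceil$ voters vote independently
according to $p$. Let $j$ be the first of them who votes for $b$, or the first
voter if none does. The remaining voters then vote independently, as they would
under $Q_j$. Every conditional distribution is either $p$ or some $\pi p'$, so
$K_i(P_n)\subseteq K$. Given the initial votes, $X$ differs from a sample of
$Q_j$ in at most $\lceil\sqrt q\rceil$ places, so by~\eqref{eq:typical} it is
$j$-typical with probability $1-o(1)$. Also $X_j=b$ with probability $1-o(1)$.
Hence $P_n(f_n(X)=b)\to1$. Finally, for any event $A$,
\[
\E\,\bigl|\Pr(A\mid X_{\le i})-\Pr(A\mid X_{<i})\bigr|\le2\min\{\Pr(A),1-\Pr(A)\},
\]
and so $e_i(f_n,P_n)\le4P_n(f_n(X)\ne b)\to0$.
\end{proof}

\subsection{The critical margin}

Let $g(s)=s/(s+1)$, $u=\lfloor k/2\rfloor$ and $v=\lceil k/2\rceil$, so
that~\eqref{eq:delta} becomes $(1-\delta_k)(g(u)+g(v))=1$. If $p\in K^\delta$
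and $S$ is a nonempty set of rivals of $a$, then
$1-p(S)\ge p(a)\ge p(S)/|S|+\delta$. That is,
\begin{equation}\label{eq:coalition}
p(S)\le(1-\delta)\,g(|S|).
\end{equation}
Equality holds for the element $p_S$ of $K^\delta$ that gives mass
$(1-\delta)/(|S|+1)$ to each member of $S$ and the remaining mass to $a$.

\begin{proof}[Proof of Theorem~\ref{thm:margin} (a)]
Fix $b\ne a$, and let $L$ be the affine function that agrees with $g$ at $u$ and
$u+1$. It has positive slope $L'$, and $L\ge g$ at every positive integer by
concavity. Since $v\in\{u,u+1\}$ and $u+v=k$,
\[
L(s)+L(k-s)=g(u)+g(v)=\frac1{1-\delta_k}\qquad\text{for all }s.
\]
The case $s=1$ shows that
\[
\mu(a)=\mu(b)=(1-\delta_k)L(1),\qquad
\mu(c)=(1-\delta_k)L'\quad(c\ne a,b)
\]
defines a probability distribution of full support. Let
$\mu_t=(1-t)\mu+t\one_a$ and $t_0=(\delta-\delta_k)/(1-\delta_k)$.
By~\eqref{eq:coalition}, every $p\in K^\delta$ satisfies
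\begin{equation}\label{eq:sandwich}
p(T\cup\{b\})\le(1-\delta)L(|T|+1)=\mu_{t_0}(T\cup\{b\})
\end{equation}
for all $T\subseteq[k]\setminus\{a,b\}$; in other words, $p\preceq\mu_{t_0}$.
Applying the same bound to $p'\in K^\delta$ and the complement of $T\cup\{a\}$,
and adding, we get
\[
p(T\cup\{b\})+1-p'(T\cup\{a\})\le\frac{1-\delta}{1-\delta_k}=1-t_0.
\]
So $a$ dominates $b$ with gap $t_0\ge\delta-\delta_k$.

Now let $f$ be monotone, neutral and transitive, and consider the up-set
\[
D=\{y\ :\ x\preceq y\text{ for some $x$ with }f(x)=b\}.
\]
Write $F(t)=\mu_t^{\otimes n}(D)$. By~\eqref{eq:sandwich}, we can couple
$X\sim P$ with $Y\sim\mu_{t_0}^{\otimes n}$, one coordinate at a time, so that
$X\preceq Y$. Therefore $P(f(X)=b)\le F(t_0)$.

If both $y$ and $\sigma(y)$ belonged to $D$, there would be $x$ and $x'$ with
$f(x)=f(x')=b$ and $x\preceq y\preceq\sigma(x')$. Since $f(\sigma(x'))=a$, this
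contradicts Proposition~\ref{prop:order}. As $\mu$ is invariant under $\sigma$,
it follows that $F(0)\le1/2$.

The rest is the sharp threshold argument of~\cite{FK,KM}. For
$Y\sim\mu_t^{\otimes n}$, let $D_i\subseteq[k]$ be the set of values of the
$i$th coordinate that put $Y$ in $D$, the other coordinates being fixed. This is
an up-set, so either $D_i=[k]$ or $a\notin D_i$. Hence
\[
-F'(t)=\sum_i\E\bigl[\mu(D_i)\one_{\{a\notin D_i\}}\bigr]
\ge\sum_i\E\bigl[\mu_t(D_i)(1-\mu_t(D_i))\bigr].
\]
The last sum is the total influence of $D$. By~\cite[Corollary 5.7]{KM}, the
total influence of a set that is invariant under a transitive group is at least
a universal constant times $F(t)(1-F(t))\log n/\log(1/\alpha)$, where $\alpha$
is the smallest atom of $\mu_t$. For $t\le1/2$, $\alpha$ is bounded below in
terms of $k$. Since $F$ is nonincreasing and $F(0)\le1/2$, there is a
$\kappa_k>0$ with $-F'\ge2\kappa_kF\log n$ on $[0,1/2]$. Thus
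$F(t_0)\le F(t_0/2)\le n^{-\kappa_kt_0}$, and it remains to sum over $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin} (b)]
The set $K^\delta$ has the required symmetry, and $a$ is the unique most likely
value of each of its elements. Choose $b\ne a$ and
$T\subseteq[k]\setminus\{a,b\}$ of size $u-1$. The sets $S=T\cup\{b\}$ and
$S'=[k]\setminus(T\cup\{a\})$ have sizes $u$ and $v$. Since $\delta<\delta_k$,
\[
p_{S'}(T\cup\{a\})=1-(1-\delta)g(v)<(1-\delta)g(u)=p_S(T\cup\{b\}).
\qedhere
\]
\end{proof}

The comparison with independent voters in the proof of part (a) uses the
concavity of $g$, and it is not available for a general $K$.

\begin{example}
Let $k=5$ and let $K$ consist of $(0.61,0.39,0,0,0)$,
$(0.415,0.195,0.195,0.195,0)$ and their images under permutations of the last
four coordinates, the first coordinate being $a$. Then $a$ dominates every rival
with gap $0.025$. Suppose that $p\preceq\mu\preceq\sigma p'$ for some $\mu$ and
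all $p,p'\in K$. After averaging, we may assume that $\mu(a)=\mu(b)=w$ and that
the other three candidates each have mass $y$. Then $w\ge0.39$ and
$w+2y\ge0.585$, so the total mass $2w+3y$ is at least $1.07$, which is absurd.
Theorem~\ref{thm:main}~(a) still applies to this $K$. We do not know whether,
for sets like this one, its assumption on the effects can be replaced by
transitivity.
\end{example}

\subsection{Pivotal voters}

The proof of Theorem~\ref{thm:pivotal}~(a) finds a bounded set of voters who can
almost always defeat $b$ by voting for $a$. For two candidates and independent,
identically distributed votes, such a set is provided by the work of Dinur and
Friedgut~\cite{DF} on intersecting families.

\begin{proof}[Proof of Theorem~\ref{thm:pivotal} (a)]
Domination passes to convex hulls, so we may assume that $K$ is convex. The
distribution of a vote given any set of other votes then belongs to $K$, and in
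particular gives $a$ mass at least $\gamma$.

Suppose that $P(f(X)=b)>\epsilon$. With the constants of
Proposition~\ref{prop:two}, choose $\tau_0>0$ so that
$C\tau_0^\kappa\le\epsilon^2/2$, and let $J=\{i:e_i(f,P)>\tau_0\}$. By the
Cauchy--Schwarz inequality and the orthogonality of martingale increments,
\[
\sum_ie_i(f,P)^2\le k\sum_c\Var(\one_{\{f(X)=c\}})\le k,
\]
so $|J|\le N$, where $N=k/\tau_0^2$.

For $I\subseteq[n]$, let $X^I$ be $X$ with the votes in $I$ replaced by $a$, and
let $P'$ be the distribution of $X^J$. For $i\notin J$ we have
$K_i(P')\subseteq K$. For $i\in J$ we have $e_i(f,P')=0$ and
$K_i(P')=\{\one_a\}$, and~\eqref{eq:dom} holds with $p'=\one_a$ because
$p(a)\ge\gamma$. Proposition~\ref{prop:two} therefore gives
$P'(f=b)\le\epsilon/2$, and so $P(f(X)\ne f(X^J))>\epsilon/2$.

Changing the votes in $J$ one at a time, we find $I\subseteq J$ and $j\in J$
such that $j$ is pivotal at $X^I$ with probability greater than
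$\epsilon/(2N)$. Given the votes outside $I$, all of $I$ votes for $a$ with
probability at least $\gamma^{|I|}$. Hence $P(X=x)\ge\gamma^NP(X^I=x)$ for all
$x$, and $j$ is pivotal at $X$ with probability greater than
$\tau=\gamma^N\epsilon/(2N)$. This contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pivotal} (b)]
Choose a voter $j$ uniformly at random and then draw $X$ from $Q_j$. The
distribution of one vote given all of the others is a convex combination of
elements of $K$, so this mixture belongs to $\mathcal G(K)$.
By~\eqref{eq:typical} and Proposition~\ref{prop:typical}, $b$ wins with
probability $p(b)+o(1)$. When $X$ is robustly $j$-typical, nobody other than $j$
is pivotal. So each voter is pivotal with probability at most $1/n+o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG}
S.~Beigi and A.~Gohari.
Monotone measures for non-local correlations.
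\emph{IEEE Trans. Inform. Theory}, 61:5185--5208, 2015.

\bibitem{DMN}
A.~De, E.~Mossel, and J.~Neeman.
Majority is stablest: discrete and SoS.
\emph{Theory Comput.}, 12, 2016. arXiv:1211.1001.

\bibitem{DSC}
P.~Diaconis and L.~Saloff-Coste.
Logarithmic Sobolev inequalities for finite Markov chains.
\emph{Ann. Appl. Probab.}, 6:695--750, 1996.

\bibitem{DF}
I.~Dinur and E.~Friedgut.
Intersecting families are essentially contained in juntas.
\emph{Combin. Probab. Comput.}, 18:107--122, 2009.

\bibitem{DMR}
I.~Dinur, E.~Mossel, and O.~Regev.
Conditional hardness for approximate coloring.
\emph{SIAM J. Comput.}, 39:843--873, 2009.

\bibitem{EMR}
R.~Eldan, D.~Mikulincer, and P.~Raghavendra.
Noise stability on the Boolean hypercube via a renormalized Brownian motion.
arXiv:2208.06508, 2022.

\bibitem{FK}
E.~Friedgut and G.~Kalai.
Every monotone graph property has a sharp threshold.
\emph{Proc. Amer. Math. Soc.}, 124:2993--3002, 1996.

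\bibitem{GG}
B.~T. Graham and G.~R. Grimmett.
Influence and sharp-threshold theorems for monotonic measures.
\emph{Ann. Probab.}, 34:1726--1745, 2006.

\bibitem{HKM}
O.~H\"aggstr\"om, G.~Kalai, and E.~Mossel.
A law of large numbers for weighted majority.
\emph{Adv. in Appl. Math.}, 37:112--123, 2006. arXiv:math/0406509.

\bibitem{Kalai}
G.~Kalai.
Social indeterminacy.
\emph{Econometrica}, 72:1565--1581, 2004.

\bibitem{KM}
G.~Kalai and E.~Mossel.
Sharp thresholds for monotone non-Boolean functions and social choice theory.
\emph{Math. Oper. Res.}, 40:915--925, 2015. Numbering as in arXiv:1011.3566.

\bibitem{KLMM}
F.~Koehler, N.~Lifshitz, D.~Minzer, and E.~Mossel.
Influences in mixing measures.
arXiv:2307.07625, 2023.

\bibitem{LL}
S.~Lepsveridze and A.~Lin.
Optimal thresholds for monotone non-Boolean functions.
arXiv:2509.07246, 2025.

\bibitem{Mossel}
E.~Mossel.
Gaussian bounds for noise correlation of functions.
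\emph{Geom. Funct. Anal.}, 19:1713--1756, 2010.

\bibitem{Neeman}
J.~Neeman.
A law of large numbers for weighted plurality.
arXiv:1106.5423, 2011.

\bibitem{SV}
M.~Santha and U.~V. Vazirani.
Generating quasi-random sequences from semi-random sources.
\emph{J. Comput. System Sci.}, 33:75--87, 1986.

\bibitem{Strassen}
V.~Strassen.
The existence of probability measures with given marginals.
\emph{Ann. Math. Statist.}, 36:423--439, 1965.

\bibitem{Tal}
M.~Talagrand.
On Russo's approximate zero-one law.
\emph{Ann. Probab.}, 22:1576--1587, 1994.

\bibitem{Wolff}
P.~Wolff.
Hypercontractivity of simple random variables.
\emph{Studia Math.}, 180:219--236, 2007.

\end{thebibliography}

\end{document}
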